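# Connectivity Determines the Best Representation of Optimal Value Functions in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian features are meant to be learned once and reused for every task in an environment. Recent work bounds their policy-evaluation error by the connectivity of the state graph. We show that connectivity, maximized over temporally extended exploration, determines how well *any* representation can approximate the *optimal* value functions of all tasks with bounded rewards and stopping payoffs. Let $\Lambda_m$ be the largest mean of the $m$ smallest Laplacian eigenvalues that an exploration option can produce per unit of discounted time. In every Markov decision process (MDP) with $n$ states, $k$ spectral features achieve mean absolute error at most $(1+\log\Lambda_{k+1})/\Lambda_{k+1}$ on all tasks. Conversely, every function class of pseudo-dimension $k$, linear or not, has error $\Omega\big(1/(\Lambda_{400k}\sqrt{\log n})\big)$ on some task. Both logarithmic factors are necessary. We assume no reversibility, concentrability or smoothness of rewards. We also prove that alternating between Laplacian learning and option discovery finds a near-optimal representation in $O(\log n)$ rounds, given a suitable time budget. The usual one-step Laplacian can instead require arbitrarily many features where three suffice.

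## 1. Introduction

An agent that faces many tasks in one environment needs a state representation that does not depend on the reward. Mahadevan and Maggioni (2007) proposed the low-frequency eigenvectors of the state-graph Laplacian for this purpose. Wu et al. (2019) made them learnable from samples through the Graph Drawing Objective (GDO). The same eigenvectors are used to discover options, which in turn collect data for the next representation (Machado et al., 2017; 2023).

Giorgi et al. (2026) gave a guarantee for these features under non-reversible dynamics. For the value function $v$ of the data-collecting policy, with centered reward $\bar r$, projection on $k$ eigenvectors gives

$$\|v-v_k\|_\Phi^2\le \frac{\|\bar r\|_\Phi^2}{\lambda_2\lambda_{k+1}}.$$

They suggest that connectivity governs representation quality, and that such bounds could guide the choice of the exploration policy and of $k$.

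An upper bound for one policy leaves three questions open. Do the features serve control, where the target is the value of an optimal policy unrelated to the exploration policy? Does poor connectivity obstruct all representations, or only spectral ones? How should the agent explore? We answer these questions for the problem of approximating optimal value functions.

**Our contribution.** We replace the transition matrix in the Laplacian of Giorgi et al. by the model of an option, and maximize connectivity per unit of time. We then prove the following.

1. This quantity characterizes the best error of any representation, linear or nonlinear, up to logarithmic factors in the error and a constant factor in the dimension (Theorem 3.1).
2. A representation–option discovery cycle finds features that are optimal up to the same factors (Theorem 3.6).
3. Neither logarithmic factor can be removed, and one-step Laplacians do not suffice (Section 6).

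The main step is the converse. It turns a certificate of poor connectivity into a random task whose optimal value is close to a high-dimensional Gaussian field.

## 2. Preliminaries

**Notation.** The state space $\mathcal S$ has $n$ elements. We fix any distribution $\phi$ with full support and put $\Phi=\operatorname{diag}(\phi)$. We write $\langle f,g\rangle_\Phi=f^\top\Phi g$, with norm $\|f\|_\Phi$, and $\|f\|_1=\sum_x\phi(x)|f(x)|$. Adjoints $M^*=\Phi^{-1}M^\top\Phi$, projections and singular values $\sigma_1\ge\sigma_2\ge\cdots$ refer to this inner product. The Euclidean norm and inner product are $|u|$ and $u\cdot z$. Logarithms are natural.

A self-adjoint $M$ has eigenvalues $\lambda_1(M)\le\lambda_2(M)\le\cdots$. By Ky Fan's principle,

$$\bar\lambda_m(M):=\frac1m\sum_{i\le m}\lambda_i(M)=\min_{X\in\mathcal X_m}\operatorname{tr}(XM),\tag{1}$$

where $\mathcal X_m=\{X=X^*:\ 0\preceq X\preceq I/m,\ \operatorname{tr}X=1\}$.

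**Tasks and Optimal Value Functions.** Each action $a$ in a finite set $\mathcal A$ has a transition matrix $P_a$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A *task* consists of a reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a payoff $b:\mathcal S\to[0,1]$ that the agent may collect by stopping. Its normalized optimal value solves

$$v=\max\Big\{b,\ \max_a\big[(1-\gamma)r(\cdot,a)+\gamma P_av\big]\Big\}.$$

Goal reaching is the case where $r=0$ and $b$ is an indicator. *Continuing* tasks have $b=0$ and are treated separately in Section 4. The set of optimal values of all tasks is

$$\mathcal V=\{v\in[0,1]^{\mathcal S}:\ v\ge\gamma P_av\text{ for all }a\}.$$

Indeed, every optimal value lies in this set, and each $v\in\mathcal V$ is the value of the task $r=0$, $b=v$.

**Representations.** A representation is a nonempty class $\mathcal C\subseteq\mathbb R^{\mathcal S}$ chosen before the task is known. Its error is

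$$\operatorname{err}(\mathcal C)=\max_{v\in\mathcal V}\ \inf_{h\in\mathcal C}\|v-h\|_1 .$$

Its *pseudo-dimension* is the largest VC dimension of $\{\operatorname{sign}(h-\theta):h\in\mathcal C\}$ over $\theta\in\mathbb R^{\mathcal S}$, with $\operatorname{sign}0=1$. It is at most $k$ for the span of $k$ features and for any list of $2^k$ functions. For ReLU networks with $p$ task-dependent weights and depth $d$, on top of any fixed encoder, it is $O(pd\log p)$ (Bartlett et al., 2019).

Let $\varepsilon_k$ be the infimum of $\operatorname{err}(\mathcal C)$ over classes of pseudo-dimension at most $k$. Let $\varepsilon_k^{\rm lin}$ be the infimum over linear spaces of dimension at most $k$.

**Options.** An option specifies, for each initial state $x$, a policy and a stopping time $\tau\in\{0,1,\dots,\infty\}$. Both may be randomized and history-dependent. We identify an option with its model (Sutton et al., 1999),

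$$Q(x,y)=\mathbb E_x\big[\gamma^\tau\,\mathbf 1\{\tau<\infty,\ s_\tau=y\}\big].$$

We write $\mathcal Q_x$ for the set of possible rows $Q(x,\cdot)$. An option is *balanced* if $\phi^\top Q\le\phi^\top$ entrywise, which is the discounted form of stationarity. Its *cost* is its discounted duration,

$$c(Q)=\phi^\top(I-Q)\mathbf 1=\mathbb E_{s_0\sim\phi}[1-\gamma^\tau]\le\mathbb E[\tau]/H .$$

The cost vanishes only for $Q=I$.

## 3. Approximation Error

The Laplacian of a balanced option is

$$L_Q=I-\frac{Q+\Phi^{-1}Q^\top\Phi}{2}\succeq0 .$$

Its quadratic form is $\mathbb E[f(s_0)^2-\gamma^\tau f(s_0)f(s_\tau)]$. Thus $m\bar\lambda_m(L_Q)$ is the optimal GDO loss on the option's start and end states. For $m\le n$ define

$$\ell_m(Q)=\frac{\bar\lambda_m(L_Q)}{c(Q)},\qquad \Lambda_m=\max_{Q\ne I\text{ balanced}}\ell_m(Q).$$

We call $\Lambda_m$ the *controlled connectivity* of order $m$. The maximum is attained, and $1\le\Lambda_m\le H/\phi_{\min}$ (Lemma D.2). Finally, let

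$$\omega(\ell)=\frac{1+\log \ell}{\ell}\quad(\ell\ge1),\qquad \omega(\ell)=1\quad(\ell<1).$$

This function is non-increasing.

### 3.1 Main Theorem

**Theorem 3.1.** *For every finite MDP, every $\gamma$, every $\phi$ of full support and every $1\le k\le n/400$,*

$$\frac{1}{4000\,\Lambda_{400k}\sqrt{\log n}}\ \le\ \varepsilon_k\ \le\ \varepsilon_k^{\rm lin}\ \le\ \frac{1+\log\Lambda_{k+1}}{\Lambda_{k+1}} .$$

*The last two inequalities hold for all $1\le k<n$.*

So either some short option makes the state graph well connected, and its spectral features approximate every optimal value, or no small representation of any kind does. The constants do not depend on the horizon, the number of actions or $\phi$. The next two subsections give the ingredients, and all proofs are in the appendices.

### 3.2 Truncation Error

For a balanced $Q\ne I$, define the heat kernel $K_t=\exp\big(-t(I-Q)/c(Q)\big)$. If $\ell=\ell_{k+1}(Q)\ge1$, the $k$ *diffusion features* of $Q$ are the top $k$ left singular vectors of $K_t$ at $t=(\log\ell)/\ell$. When $Q=Q^*$, they can be taken to be the first $k$ eigenvectors of $L_Q$.

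**Lemma 3.2.** *Let $Q\neq I$ be balanced, let $\ell=\ell_{k+1}(Q)$, and let $v\in\mathcal V$.*

*(a) The projection $v_k$ of $v$ on the first $k$ eigenvectors of $L_Q$ satisfies*
$$\|v-v_k\|_\Phi^2\le \frac{c(Q)}{\lambda_{k+1}(L_Q)}\le\frac1\ell.$$

*(b) If $\ell\ge1$, some combination $h$ of the $k$ diffusion features satisfies $\|v-h\|_1\le\omega(\ell)$.*

For example, let $\phi$ be stationary for a behavior policy with transition matrix $P$, and let $L=I-(P+P^*)/2$. Taking $Q=\gamma P$ in (a) gives

$$\|v-v_k\|_\Phi^2\le\frac{1-\gamma}{1-\gamma+\gamma\lambda_{k+1}(L)} .$$

This holds for the optimal value of every task, with no condition relating the optimal policy to the behavior policy. The reason is that optimality gives $v\ge Qv$ for every option, and this one-sided inequality already bounds the Dirichlet energy.

### 3.3 Unavoidable Error

Add a cemetery state $\partial$ at which all functions vanish. A row $q\in\mathcal Q_x$ is then the law of a random state $Y$, with the missing mass placed on $\partial$. Duality gives an embedding of the states in which every displacement must be paid for by a drop in a bounded potential.

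**Lemma 3.3 (Certificate).** *For $m\le n$ there are $F:\mathcal S\to\mathbb R^n$ and $G:\mathcal S\to\mathbb R$ such that:*

*(a) $\sum_x\phi(x)|F(x)|^2=1/\Lambda_m$;*

*(b) $\sum_x\phi(x)(F(x)\cdot u)^2\le|u|^2/(m\Lambda_m)$ for all $u\in\mathbb R^n$;*

*(c) $|F|^2\le G\le2-|F|^2$;*

*(d) $\mathbb E|F(Y)-F(x)|^2\le G(x)-\mathbb EG(Y)$ for all $x$ and all $Y\sim q\in\mathcal Q_x$.*

Let $z$ be a standard Gaussian vector in $\mathbb R^n$, and put

$$W(x)=|F(x)|\,F(x),\qquad w_z(x)=W(x)\cdot z .$$

Our hard task has stopping payoff proportional to $G+\eta w_z$, for a small $\eta$. By (d), the optimal policy cannot profit from moving far in the embedding. The random perturbation therefore survives in the optimal value.

**Lemma 3.4 (Gaussian Task Lemma).** *Let $n\ge400$. There are a deterministic function $\theta$, a random function $\xi_z$ with $\mathbb E|\xi_z(x)|\le|F(x)|^2/10$ for all $x$, and an event $B$ of probability at least $1-10^{-6}$, such that*

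$$v_z:=\theta+\frac{w_z+\xi_z}{300\sqrt{\log n}}\ \in\ \mathcal V\qquad\text{for all }z\in B.$$

By (b), the field $w_z$ has too many degrees of freedom for a small class to predict its sign.

**Lemma 3.5.** *Let $m=400k$, and let $\Sigma\subseteq\{\pm1\}^{\mathcal S}$ be nonempty with VC dimension at most $k$. Then*
$$\mathbb E\max_{\sigma\in\Sigma}\langle\sigma,w_z\rangle_\Phi\le0.4/\Lambda_m.$$

### 3.4 Finding the Option

Fix $m\le n/2$ and a time budget $T>0$. For $j=1,\dots,J=\lceil144\log n\rceil$, perform two steps.

1. **Representation step.** With $M_j=\sum_{i<j}L_{Q_i}$, let $X_j$ minimize $\operatorname{tr}(XM_j)+12\operatorname{tr}(X\log X)$ over $\mathcal X_{2m}$.
2. **Option step.** Let $Q_j$ maximize $\operatorname{tr}(X_jL_Q)$ over balanced options with $c(Q)\le T$.

Return the mixture $\bar Q=\frac1J\sum_jQ_j$.

The first step is an entropy-regularized GDO. Its solution has the eigenvectors $e_i$ of $M_j$, with weights $\alpha_i=\min\{1/(2m),\kappa e^{-\lambda_i(M_j)/12}\}$, where $\kappa$ makes them sum to one. In terms of the embedding $\psi=(\sqrt{\alpha_i}\,e_i)_i$, the second step minimizes $\mathbb E[\gamma^\tau\psi(s_0)\cdot\psi(s_\tau)]$. It asks the agent to end in a state that the current representation regards as unlike its start. By Lemma D.1, this is a linear program with $O(n^2|\mathcal A|)$ variables.

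**Theorem 3.6.** *If $T\ge2/\Lambda_m$, then $\ell_{2m}(\bar Q)\ge1/(4T)$. Trying all budgets $T\in\{2,1,\frac12,\dots\}$ with $T\ge\phi_{\min}/H$, and keeping the output with the largest $\ell_{2m}$, gives*

$$\ell_{2m}(\bar Q)\ge\Lambda_m/16 .$$

*For $m=400k$, this yields fewer than $800k$ linear features with error*

$$O\big(\varepsilon_k\sqrt{\log n}\,\log(1/\varepsilon_k)\big).$$

The procedure never sees a reward, yet it competes with the best nonlinear class of pseudo-dimension $k$.

## 4. Remarks on the Setting

**Continuing tasks.** Let $\mathcal V^{\rm c}\subseteq\mathcal V$ be the optimal values of tasks with $b=0$, and define $\varepsilon_k^{\rm c}\le\varepsilon_k$ accordingly. All upper bounds apply to $\mathcal V^{\rm c}$. The lower bound transfers as follows.

**Proposition 4.1.** *(a) If from each state some policy returns to that state in expected time at most $\tau_0$, then $\varepsilon_k^{\rm c}\ge\varepsilon_k/\tau_0$.*

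*(b) If $\phi$ is stationary for some Markov policy, then $\varepsilon_k^{\rm c}\ge\varepsilon_k^2/4$.*

With an idle action we have $\tau_0=1$, so Theorem 3.1 holds unchanged for continuing tasks. With reversible deterministic moves, as in gridworlds, $\tau_0\le2$.

**Average reward.** Let $\mathcal B$ be the set of $h\in[0,H]^{\mathcal S}$ that solve $h+\rho\mathbf 1=\max_a[r(\cdot,a)+P_ah]$ for some gain $\rho$ and some reward with values in $[0,1]$.

**Proposition 4.2.** $\frac H2\mathcal V^{\rm c}\subseteq\mathcal B\subseteq H(2\mathcal V-\mathbf 1)$.

Hence the bounds for continuing tasks, scaled by $\Theta(H)$ and with one added constant feature, also hold for optimal differential values of span at most $H$.

**Unknown dynamics.** Let $\widehat{\mathcal V}$ be the set of optimal values for estimated transition matrices $\widehat P_a$.

**Proposition 4.3.** *If each row of $\widehat P_a$ is within total variation distance $1/H$ of the same row of $P_a$, then $\frac12\mathbf 1+\frac14\mathcal V\subseteq\widehat{\mathcal V}$ and $\frac12\mathbf 1+\frac14\widehat{\mathcal V}\subseteq\mathcal V$.*

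Running the cycle on the estimate and adding a constant feature therefore preserves the error bound of Theorem 3.6 up to a constant. The required model accuracy depends on neither the target error nor any eigengap.

**Uniform error.** For the supremum norm, the least favorable $\phi$ is the relevant one. Let $\Lambda_m^\infty$ be the infimum of $\Lambda_m$ over distributions of full support.

**Proposition 4.4.** *Let $1\le k\le n/400$ and $\epsilon=\omega(\Lambda^\infty_{k+1})$. Every class of pseudo-dimension at most $k$ has supremum-norm error at least $1/(4000\Lambda^\infty_{400k}\sqrt{\log n})$ on $\mathcal V$. Some class of pseudo-dimension $O(k\log^2(n/\epsilon))$ has supremum-norm error at most $36\epsilon$.*

We do not claim that the latter class is linear or efficiently computable.

## 5. Related Works

Petrik (2007), Le Lan et al. (2022) and Giorgi et al. (2026) analyze spectral features for policy evaluation. Bellemare et al. (2019) define optimal linear representations through the values of all policies for one reward. For control, Chandrasekar and Machado (2026) bound the effect of projecting a reward on the Laplacian basis, which is small for smooth rewards. Ollivier (2025) finds the best successor features under strong regularization toward a reference policy. Zheng et al. (2026) show that exact forward-backward representations need dimension $|\mathcal S||\mathcal A|$, and Azad et al. (2026) study how temporal abstraction affects their spectral truncation error. To our knowledge, no earlier work gives matching instance-wise bounds for all optimal value functions, even among linear representations.

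Jinnai et al. (2019) add options greedily to increase $\lambda_2$, with cover time as the objective. The representation-driven option discovery cycle is due to Machado et al. (2023). Park et al. (2024) learn skills that move far in an embedding constrained by temporal distance. Section 3.4 gives an optimality guarantee for a particular cycle of this kind. It does not analyze those algorithms.

Several of our tools come from graph partitioning. The duality between eigenvalue maximization and embeddings appears in Sun et al. (2006), and for sums of eigenvalues in Kwok et al. (2022). In a deterministic MDP a balanced option is a multicommodity flow, and $\Lambda_2$ is an analogue of the expander flows of Arora et al. (2009). Their theorem and its directed version (Agarwal et al., 2005) are the closest precedents for our factor $\sqrt{\log n}$. Lemma 3.4 uses optimal stopping and the Gaussian Poincaré inequality in place of their chaining of matchings, and it covers stochastic dynamics and every order $m$.

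The analysis of the cycle follows cut-matching games (Khandekar et al., 2009; Arora and Kale, 2016; Lau et al., 2023), with the capped matrix weights of Warmuth and Kuzmin (2008). Widths defined by pseudo-dimension are due to Maiorov and Ratsaby (1999). The use of singular values for non-reversible chains goes back at least to Fill (1991).

## 6. Extremal Examples

Both sides of Theorem 3.1 are attained up to constants, for every $k$.

**Proposition 6.1.** *Let $\mathcal S=\{\pm1\}^d$ with uniform $\phi$, and let each action flip one coordinate. If $H\ge d\ge400k$, then*
$$\varepsilon_k^{\rm lin}\le\frac{3}{2\Lambda_{400k}\sqrt{\log_2n}}.$$

**Proposition 6.2.** *For every $k\ge1$ and $H=2^d$ with $d\ge3$, there is a Markov chain with stationary distribution $\phi$ such that $\Lambda_{k+1}\ge H/8$ and $\varepsilon_k\ge\omega(\Lambda_{k+1})/256$.*

The one-step Laplacian can be far from optimal, even with a single action.

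**Proposition 6.3.** *For all integers $p\ge60$ and $N\ge1$, there is an ergodic chain $P$ on $Np+3$ states, with stationary $\phi$ and $H=p^2/5$, that has the following properties. The first $N$ eigenvectors of $I-(P+P^*)/2$ have error at least $1/8$ on a continuing task. Three diffusion features of an option have error at most $\omega(p/60)$ on all tasks.*

Finally, the square in Proposition 4.1(b) is necessary.

**Proposition 6.4.** *For all $k\ge3$ and $H>1$, there is a chain with stationary $\phi$ such that $\varepsilon_k\ge1/(48H)$ and $\varepsilon_k^{\rm c}\le1/(4H^2)$.*

## 7. Conclusion

The optimal value functions of an MDP admit a small representation when short options can make its state graph well connected, and essentially only then. This gives an objective for exploration, namely GDO loss per unit of time. It also gives a rule for choosing the dimension, through the growth of $\Lambda_m$.

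Our results concern value approximation. A small mean error does not by itself yield a good policy. The algorithm is tabular, and a version with function approximation remains open. We also do not know whether $400k$ can be replaced by $(1+o(1))k$.

## Impact Statement

This work is mathematical, and we foresee no direct societal effects.

## A. Proofs of Section 3

The cited facts (F1)–(F5) are stated in Appendix D.

### Proof of Theorem 3.1

The middle inequality holds because a $k$-dimensional linear space has pseudo-dimension $k$. The upper bound is Lemma 3.2(b) for an option attaining $\Lambda_{k+1}$.

For the lower bound, let $m=400k$ and $t=1/\Lambda_m$, and take the objects of Lemmas 3.3 and 3.4. Let $\mathcal C$ have pseudo-dimension at most $k$. Since $\theta$ is deterministic, $\Sigma=\{\operatorname{sign}(h-\theta):h\in\mathcal C\}$ is a fixed class of VC dimension at most $k$.

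For real numbers $w,y$ we have $|w-y|\ge\frac12(|w|-w\operatorname{sign}y)$. Apply this with $w=w_z(x)$ and $y=300\sqrt{\log n}\,(h-\theta)(x)$. For every $h\in\mathcal C$ we obtain

$$300\sqrt{\log n}\,\|v_z-h\|_1\ge U(z)-\|\xi_z\|_1,\tag{2}$$

where

$$U(z)=\tfrac12\Big(\|w_z\|_1-\max_{\sigma\in\Sigma}\langle\sigma,w_z\rangle_\Phi\Big).$$

The variable $w_z(x)$ is centered Gaussian with standard deviation $|F(x)|^2$. Hence $\mathbb E\|w_z\|_1=\sqrt{2/\pi}\,t$, and Minkowski's inequality gives $\mathbb E\|w_z\|_1^2\le t^2$. By Lemma 3.5, $\mathbb EU\ge0.198\,t$.

Since $0\le U\le\|w_z\|_1$, Cauchy–Schwarz gives $\mathbb E[U\mathbf 1_{B^c}]\le0.001\,t$. Lemma 3.4 gives $\mathbb E\|\xi_z\|_1\le0.1\,t$. Therefore

$$\mathbb E\big[\mathbf 1_B\,(U-\|\xi_z\|_1)\big]\ge0.09\,t .$$

So the right side of (2) is at least $0.09\,t$ for some $z\in B$. For this $z$ we have $v_z\in\mathcal V$. Since $0.09/300>1/4000$, the bound follows. ∎

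### Heat kernels and truncation

**Lemma A.1.** *Let $Q\ne I$ be balanced and $t\ge0$. Then $K_t$ is a balanced option with $c(K_t)\le t$. Moreover,*

$$\|v-K_tv\|_1\le t\quad(v\in\mathcal V),\qquad \sigma_m(K_t)\le e^{-t\ell_m(Q)}\quad(m\le n).$$

*Proof.* Put $A=(I-Q)/c(Q)$. The matrix $K_t$ is a Poisson mixture of powers of $Q$, so it is a balanced option by Lemma D.2.

Let $v\in\mathcal V$. Lemma D.1 gives $Av\ge0$, and balance gives $\phi^\top A\ge0$. Thus

$$\|Av\|_1=\phi^\top Av\le\phi^\top A\mathbf 1=1.\tag{3}$$

Now $v-K_tv=\int_0^tK_sAv\,ds$, and each $K_s$ contracts $\|\cdot\|_1$. This gives $\|v-K_tv\|_1\le t$. The case $v=\mathbf 1$ gives $c(K_t)\le t$.

For the singular values we use the classical volume argument, in $\Phi$-orthonormal coordinates. Let the columns of $U_0$ be the top $m$ right singular vectors of $K_t$. Put $U_s=K_sU_0$, which has rank $m$, and let $\Pi_s$ project on its range. Since $\Pi_s/m\in\mathcal X_m$, (1) gives

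$$\frac d{ds}\log\det(U_s^*U_s)=-\operatorname{tr}\big(\Pi_s(A+A^*)\big)\le-2m\,\ell_m(Q).$$

Integrating yields $\sigma_m^{2m}\le\prod_{i\le m}\sigma_i^2=\det(U_t^*U_t)\le e^{-2mt\ell_m(Q)}$. ∎

**Proof of Lemma 3.2.** (a) Since $v\le1$ and $(I-Q)v\ge0$, (3) gives

$$\langle v,L_Qv\rangle_\Phi=\langle v,(I-Q)v\rangle_\Phi\le\|(I-Q)v\|_1\le c(Q).$$

As $L_Q\succeq0$, the left side is at least $\lambda_{k+1}(L_Q)\|v-v_k\|_\Phi^2$. Also $\lambda_{k+1}\ge\bar\lambda_{k+1}$.

(b) Let $\Pi$ project on the diffusion features. Lemma A.1 and $\|v\|_\Phi\le1$ give

$$\|v-\Pi K_tv\|_1\le\|v-K_tv\|_1+\|(I-\Pi)K_tv\|_\Phi\le t+e^{-t\ell}=\omega(\ell).\qquad∎$$

### Proof of Lemma 3.3

**Step 1: the embedding.** The set $\mathcal G=\{(I-Q)/c(Q):Q\ne I\text{ balanced}\}$ is a polytope by Lemma D.2. By (1),

$$\Lambda_m=\max_{A\in\mathcal G}\min_{X\in\mathcal X_m}\operatorname{tr}(XA).$$

The minimax theorem gives $X\in\mathcal X_m$ with $\operatorname{tr}(XA)\le\Lambda_m$ for all $A\in\mathcal G$. Let $e_i$ be a $\Phi$-orthonormal eigenbasis of $X$, with eigenvalues $\alpha_i$. Define the coordinates of $F$ by $F_i=\sqrt{\alpha_i/\Lambda_m}\,e_i$. Claims (a) and (b) follow from $\sum_i\alpha_i=1$ and $\alpha_i\le1/m$. Moreover, every balanced $Q$ satisfies

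$$\Psi(Q):=\sum_i\langle F_i,(I-Q)F_i\rangle_\Phi-c(Q)\le0,$$

with equality at $Q=I$.

**Step 2: the potential.** The function $\Psi$ is affine, and the set of all options is the polytope $\prod_x\mathcal Q_x$. Linear programming duality for the constraints $\phi^\top Q\le\phi^\top$ gives a multiplier $h\ge0$ such that

$$\Psi(Q)+\phi^\top(I-Q)h\le0\qquad\text{for all options }Q.$$

Put $g=1-h$ on $\mathcal S$ and $g(\partial)=0$. Choose $Q$ to have row $q$ at $x$ and to agree with $I$ elsewhere. Dividing by $\phi(x)$ gives

$$F(x)\cdot\big(F(x)-\mathbb EF(Y)\big)\le g(x)-\mathbb Eg(Y).\tag{4}$$

The choice $q=0$ shows $|F|^2\le g\le1$. Hence $G=2g-|F|^2$ satisfies (c). Claim (d) follows from (4) and the identity $2u\cdot(u-u')=|u-u'|^2+|u|^2-|u'|^2$. ∎

### Proof of Lemma 3.4

Set $R=3\sqrt{\log n}$, $\delta=1/50$ and $\eta=\delta/R$. Let $B$ be the event that

$$|(W(x)-W(y))\cdot z|\le R\,|W(x)-W(y)|\qquad\text{for all }x,y\in\mathcal S\cup\{\partial\}.$$

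A union bound gives $\Pr(B^c)\le n(n+1)e^{-R^2/2}\le2n^{-5/2}\le10^{-6}$.

**Step 1: the task.** On $B$, taking $y=\partial$ gives $|\eta w_z|\le\delta|F|^2$. By Lemma 3.3(c), $G+\eta w_z$ then takes values in $[0,2]$. Define

$$V_z(x)=\max_{q\in\mathcal Q_x}\mathbb E_{Y\sim q}\big[G(Y)+\eta W(Y)\cdot z\big].\tag{5}$$

By Lemma D.1(c), $V_z/2\in\mathcal V$ for $z\in B$.

**Step 2: optimal options move little.** Fix $z\in B$, a state $x$, and a maximizer $q$ in (5). In this step expectations are over $Y\sim q$. Put

$$a=|F(x)|,\qquad D^2=\mathbb E|F(Y)-F(x)|^2,\qquad \Delta=\mathbb E|W(Y)-W(x)|.$$

We use Lemma 3.3(d), then the fact that $q$ is at least as good as stopping at once, and then the definition of $B$:

$$D^2\le G(x)-\mathbb EG(Y)\le\eta\,\mathbb E\big[(W(Y)-W(x))\cdot z\big]\le\delta\Delta .$$

For any vectors $u,u'$,

$$\big||u|u-|u'|u'\big|\le(|u|+|u'|)\,|u-u'|\le2|u|\,|u-u'|+|u-u'|^2 .$$

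Consequently $\Delta\le2aD+D^2\le2a\sqrt{\delta\Delta}+\delta\Delta$, and so

$$\Delta\le\frac{4\delta}{(1-\delta)^2}\,a^2\le\frac{a^2}{10}.\tag{6}$$

**Step 3: the remainder has small variance.** Let $\mathcal Q_x'$ consist of the $q\in\mathcal Q_x$ with $|\mathbb E_qW(Y)-W(x)|\le|F(x)|^2/10$. This set is compact, contains immediate stopping, and does not depend on $z$. For all $z\in\mathbb R^n$ define

$$N_x(z)=\max_{q\in\mathcal Q_x'}\Big\{\eta^{-1}\mathbb E_qG(Y)+\big(\mathbb E_qW(Y)-W(x)\big)\cdot z\Big\}.$$

As a maximum of affine functions, $N_x$ is $(|F(x)|^2/10)$-Lipschitz. By (F1), the variable $\xi_z(x)=N_x(z)-\mathbb E_zN_x$ satisfies $\mathbb E|\xi_z(x)|\le|F(x)|^2/10$.

For $z\in B$, (6) shows that every maximizer in (5) lies in $\mathcal Q_x'$. Hence $V_z(x)=\eta\,(w_z(x)+N_x(z))$ on $B$. Put $\theta(x)=\frac\eta2\mathbb E_zN_x$. Since $\eta/2=1/(300\sqrt{\log n})$, we get $v_z=V_z/2\in\mathcal V$ on $B$. ∎

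### Proof of Lemma 3.5

Let $t=1/\Lambda_m$ and consider the distribution $\nu(x)=\phi(x)|F(x)|^2/t$. By (F3) there is $\Sigma_0\subseteq\Sigma$ such that each $\sigma\in\Sigma$ differs from some $\sigma'\in\Sigma_0$ on a set of $\nu$-measure at most $1/100$, and

$$\log|\Sigma_0|\le1+\log(k+1)+k\log(200e)\le8k .$$

For such a pair, Cauchy–Schwarz gives

$$|\langle\sigma-\sigma',w_z\rangle_\Phi|\le2\sum_{x:\,\sigma(x)\ne\sigma'(x)}\phi(x)\,|F(x)|\,|F(x)\cdot z|\le0.2\sqrt t\,\|F\cdot z\|_\Phi .$$

The right side does not depend on the pair. By Lemma 3.3(a), its mean is at most $0.2\,t$.

For fixed $\sigma'$ and any unit vector $u$, Cauchy–Schwarz and Lemma 3.3(a,b) give $|\langle\sigma',w_u\rangle_\Phi|\le\sqrt t\sqrt{t/m}$. So $\langle\sigma',w_z\rangle_\Phi$ is centered Gaussian with standard deviation at most $t/\sqrt m$. By (F2), its expected maximum over $\Sigma_0$ is at most $t\sqrt{16k/m}=0.2\,t$. Adding the two bounds proves the lemma. ∎

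### Proof of Theorem 3.6

Let $K$ be the heat kernel at time $2/\Lambda_m$ of an option attaining $\Lambda_m$. By Lemma A.1, $K$ is balanced, $c(K)\le T$ and $\sigma_m(K)\le e^{-2}$.

On the orthogonal complement of the top $m-1$ right singular vectors, $\langle f,Kf\rangle_\Phi\le e^{-2}\|f\|_\Phi^2$. By Courant–Fischer, $\lambda_m(L_K)\ge1-e^{-2}$. Since $K$ is feasible in every option step and $L_K\succeq0$,

$$\operatorname{tr}(X_jL_{Q_j})\ge\operatorname{tr}(X_jL_K)\ge\bar\lambda_{2m}(L_K)\ge\tfrac12(1-e^{-2})>0.43 .$$

On $\mathcal X_{2m}$, the loss $\operatorname{tr}(XL_{Q_j})=1-\operatorname{tr}(XQ_j)$ is 1-Lipschitz in trace norm, because $Q_j$ is a contraction. The regularizer is 12-strongly convex in that norm, and its range has length at most $12\log n$. By (F4), the regret is at most $12\log n+J/12\le J/6$. Hence

$$\bar\lambda_{2m}(L_{\bar Q})=\min_{X\in\mathcal X_{2m}}\frac1J\sum_j\operatorname{tr}(XL_{Q_j})\ge0.43-\tfrac16>\tfrac14 .$$

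In particular $\bar Q\ne I$. As $c(\bar Q)\le T$, the first claim follows.

Since $1\le\Lambda_m\le H/\phi_{\min}$, one of the budgets tried lies in $[2/\Lambda_m,4/\Lambda_m)$. Discarding any outputs equal to $I$, this gives the second claim.

Finally, let $m=400k$ and $\epsilon=64000\,\varepsilon_k\sqrt{\log n}$. Theorem 3.1 gives $\ell_{2m}(\bar Q)\ge1/\epsilon$. If $\epsilon\le1$, Lemma 3.2(b) shows that $2m-1$ diffusion features have error at most $\epsilon\log(e/\epsilon)$. If $\epsilon>1$, any features have error at most $\epsilon$. Since $\varepsilon_k\le1/2$, both bounds have the stated form. ∎

## B. Proofs of Section 4

Pseudo-dimension is unchanged by positive scaling and by adding a fixed function.

**Proof of Proposition 4.1.** (a) It suffices to show $\mathcal V/\tau_0\subseteq\mathcal V^{\rm c}$. Let $u\in\mathcal V$ and $d(s,a)=u(s)-\gamma P_au(s)\ge0$. Follow a policy that returns to $s$ at a time $\tau\ge1$ with $\mathbb E\tau\le\tau_0$. Since $\gamma^tu(s_t)$ is a supermartingale,

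$$\max_a\gamma P_au(s)\ge\mathbb E[\gamma^\tau]\,u(s)\ge u(s)-\tau_0/H .$$

So $\min_ad(s,a)\le\tau_0/H$. Set $r=\min\{1,Hd/\tau_0\}$. Then $r(s,a)/H+\gamma P_au(s)/\tau_0\le u(s)/\tau_0$, with equality at an action minimizing $d(s,\cdot)$. Thus $u/\tau_0\in\mathcal V^{\rm c}$.

(b) Put $\alpha=\varepsilon_k/2+1/H$ and $\beta=1/(\alpha H)\le1$. Given $u\in\mathcal V$, let $f$ be the fixed point of the monotone contraction

$$f\mapsto\beta u+(1-\beta)\gamma\max_aP_af .$$

This map preserves $\{0\le f\le u\}$, so $0\le f\le u$. The reward $r=u-\gamma\max_aP_af$ therefore lies in $[0,1]$. We have $f=\beta r+\gamma\max_aP_af$, so $\alpha f\in\mathcal V^{\rm c}$.

Stationarity gives $\phi^\top f\ge\beta\phi^\top u+(1-\beta)\gamma\phi^\top f$. Rearranging,

$$\|u-f\|_1\le\frac{1-\beta}{\beta H}=\frac{\varepsilon_k}2 .$$

For $\mathcal C$ of pseudo-dimension at most $k$, choose $u\in\mathcal V$ at distance at least $\varepsilon_k$ from $\mathcal C/\alpha$. Then $\alpha f$ is at distance at least $\alpha\varepsilon_k/2\ge\varepsilon_k^2/4$ from $\mathcal C$. ∎

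**Proof of Proposition 4.2.** If $v\in\mathcal V^{\rm c}$ has reward $r$, then $Hv/2$ solves the average-reward equation with gain $1/2$ and reward $(1+r(\cdot,a)-P_av)/2\in[0,1]$.

Now let $h\in\mathcal B$. Evaluating the equation at a maximizer of $h$ shows $\rho\le1$, so $P_ah\le h+1$. By Lemma D.3, $(\mathbf 1+h/H)/2\in\mathcal V$. ∎

**Proof of Proposition 4.3.** For $v\in\mathcal V$ we have $P_av\le v+1/H$, and hence $\widehat P_av\le v+2/H$. Apply Lemma D.3 to $\frac12\mathbf 1+\frac14v$ in the estimated MDP. The other inclusion is symmetric. ∎

**Proof of Proposition 4.4.** The lower bound follows from Theorem 3.1, since $\|\cdot\|_1\le\|\cdot\|_\infty$ for every $\phi$.

Suppose that $\mathcal V$ shatters $50k$ states with margin $9\epsilon$. Choose $\phi$ of full support that gives each of them mass at least $1/(100k)$. Lemma D.4 gives $\varepsilon_k\ge9\epsilon/8$, while Theorem 3.1 gives $\varepsilon_k\le\epsilon$. This is a contradiction, so the fat-shattering dimension at scale $9\epsilon$ is below $50k$. The cover given by (F5) is the required class. ∎

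## C. Proofs of Section 6

**Proof of Proposition 6.1.** Every $v\in\mathcal V$ changes by at most $1/H$ along an edge of the cube. By the Efron–Stein inequality, its variance is at most $d/(4H^2)$. The constant feature therefore has error at most $\sqrt d/(2H)$.

Let $m=400k\le d$. In (1), take $X$ to be $1/d$ times the projection on the coordinate functions. We have $s_0\cdot s_\tau\ge d-2\tau$ and $\tau\gamma^\tau\le H(1-\gamma^\tau)$. Thus

$$\bar\lambda_m(L_Q)\le\mathbb E\Big[1-\gamma^\tau\,\frac{s_0\cdot s_\tau}d\Big]\le\Big(1+\frac{2H}d\Big)c(Q).$$

So $\Lambda_m\le3H/d$, and $\sqrt d/(2H)\le3/(2\Lambda_m\sqrt d)$. ∎

**Proof of Proposition 6.2.** Let $N=50k$. The states are pairs $(i,j)$ with $1\le i\le N$ and $1\le j\le d$. From $(i,j)$ with $j<d$, the chain moves to $(i,j+1)$ with probability $1/2$. In all other cases it restarts at a uniform state of layer $j=1$. The stationary distribution is $\phi(i,j)=2^{-j}/(N(1-2^{-d}))$.

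If $f$ has mean zero on layer 1, the restarts contribute nothing to $Pf$, and $\|Pf\|_\Phi^2\le\frac12\|f\|_\Phi^2$. Hence $\lambda_2(L_{\gamma P})\ge1-2^{-1/2}>1/4$. Since $c(\gamma P)=1/H$, we get $\Lambda_{k+1}\ge H/8$ and $\omega(\Lambda_{k+1})\le8d/H$.

For $\sigma\in\{\pm1\}^N$, define

$$v_\sigma(i,j)=\tfrac12+\tfrac18(1+\sigma_i)\,2^{j-d}.$$

Then $Pv_\sigma\le v_\sigma+1/(2H)$, so $v_\sigma\in\mathcal V$ by Lemma D.3.

Use the thresholds $\theta(i,j)=\frac12+\frac182^{j-d}$. Each state where $\operatorname{sign}(h-\theta)\ne\sigma_i$ contributes at least $1/(8NH)$ to $\|v_\sigma-h\|_1$. Applying Lemma D.4 to each layer and summing the expectations gives $\varepsilon_k\ge d/(32H)$. ∎

**Proof of Proposition 6.3.** The chain has a hub, two traps $y_1,y_2$, and $N$ directed paths of $p$ states that lead from the hub back to it. Let $q=5/p$. From the hub, the chain enters each trap with probability $q/2$, and otherwise enters a uniform path. A trap leads to the hub with probability $1/H$, and otherwise to itself. After multiplication by $2p-4$, the stationary weights are $1$ for the hub, $(1-q)/N$ for each path state, and $p/2$ for each trap. In particular $\phi(y_i)\ge1/4$.

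*The one-step Laplacian.* Let $L=I-(P+P^*)/2$. Consider the function that equals $\sin(\pi j/(p+1))$ at position $j$ of one path and vanishes elsewhere. Its Rayleigh quotient is

$$1-\cos\frac\pi{p+1}<\frac5{p^2}=\frac1H .$$

These $N$ functions have disjoint, non-adjacent supports, so $\lambda_N(L)<1/H$. On the other hand, $\mathbf 1_{y_1}-\mathbf 1_{y_2}$ is an eigenvector with eigenvalue $1/H$. By orthogonality, each of the first $N$ eigenvectors takes equal values at the two traps. For the reward $\mathbf 1_{y_1}$ we have $v(y_1)-v(y_2)=1/(1+\gamma)\ge1/2$. The error is therefore at least $1/8$.

*The option.* From a trap, stop at once. From any other state, continue to the hub and take one more step. If that step enters a trap, never stop. Otherwise stop at a uniform position of the path entered.

The non-trap states have total weight $p-4\le p$, so this option is balanced. Its cost is at most $q+2p/H=15/p$. Its non-trap rows are proportional to one another, so $Q$ has rank at most 3. On $\ker Q$ the form of $L_Q$ equals $\|f\|_\Phi^2$, which gives $\lambda_4(L_Q)\ge1$. Thus $\ell_4(Q)\ge p/60$, and Lemma 3.2(b) applies. ∎

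**Proof of Proposition 6.4.** Take states $x_1,x_2$ and $50k$ transit states. With probability $1/H$, $x_1$ moves to a uniform transit state, and with probability $1/H$, $x_2$ moves to $x_1$. Otherwise they stay. Transit states move to $x_2$, and their total stationary mass is $1/(2H+1)$.

A continuing value is within $1/(2H)$ of a constant on the transit states. Three indicator features therefore have error at most $1/(4H^2)$.

By Lemma D.3, $\mathcal V$ contains every function with $v(x_1)=1$, $v(x_2)=\frac12$ and transit values in $\{\frac12,1\}$. Lemma D.4 with threshold $3/4$ gives $\varepsilon_k\ge1/(16(2H+1))\ge1/(48H)$. ∎

## D. Auxiliary Results

The first lemma collects standard properties of occupancy measures and optimal stopping.

**Lemma D.1.** *(a) $\mathcal Q_x$ is the polytope of vectors $q\ge0$ for which some $\mu\ge0$ satisfies*

$$q(y)+\sum_a\mu(y,a)=\mathbf 1\{y=x\}+\gamma\sum_{s,a}\mu(s,a)P_a(s,y)\qquad\text{for all }y.$$

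*(b) $Qv\le v$ for every option $Q$ and every $v\in\mathcal V$.*

*(c) For $b\in[0,1]^{\mathcal S}$, the function $x\mapsto\max_{q\in\mathcal Q_x}q^\top b$ lies in $\mathcal V$.*

*Proof.* (a) Given an option, take $\mu(s,a)=\mathbb E_x\sum_{t<\tau}\gamma^t\mathbf 1\{s_t=s,a_t=a\}$. Conversely, given $(q,\mu)$, at each state $y$ stop or play $a$ with probabilities proportional to $q(y)$ and $\mu(y,a)$. Stop if all of these vanish. Let $\widetilde P$ be the resulting substochastic transition matrix. Both $q+\sum_a\mu(\cdot,a)$ and the discounted occupancy of this rule solve $d=\mathbf 1_x+\gamma\widetilde P^\top d$. The solution is unique, so the rule has model $q$.

(b) Apply optional stopping to the supermartingale $\gamma^tv(s_t)$, which is bounded and tends to zero.

(c) The values lie in $[0,1]$. Playing $a$ and then following a maximizing option is itself an option, which gives the defining inequalities of $\mathcal V$. ∎

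**Lemma D.2.** *Balanced options form a polytope that is closed under products. Each of them contracts $\|\cdot\|_1$ and $\|\cdot\|_\Phi$. The set $\mathcal G=\{(I-Q)/c(Q):Q\ne I\text{ balanced}\}$ is a polytope. The maximum defining $\Lambda_m$ is attained and lies in $[1,H/\phi_{\min}]$.*

*Proof.* Balance is a system of linear inequalities. A product corresponds to running two options in sequence, and it preserves balance. Contraction follows from balance together with $|Qf|\le Q|f|$ and $(Qf)^2\le Q(f^2)$.

Let $Q_j$ be the vertices other than $I$. Every balanced option satisfies $I-Q=\sum_j\alpha_j(I-Q_j)$ with $\alpha_j\ge0$, and then $c(Q)=\sum_j\alpha_jc(Q_j)$. So $(I-Q)/c(Q)$ is a convex combination of the matrices $(I-Q_j)/c(Q_j)$. Any convex weights $\beta_j$ arise by taking $\alpha_j\propto\beta_j/c(Q_j)$. Thus $\mathcal G$ is a polytope, and the maximum is attained by continuity.

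The option $Q=0$ gives $\Lambda_m\ge1$. Finally, $\bar\lambda_m(L_Q)\le\operatorname{tr}(I-Q)/n$, and

$$1-Q(x,x)\le{\Pr}_x(\tau\ge1)\le H\,\mathbb E_x[1-\gamma^\tau]\le Hc(Q)/\phi(x).\qquad∎$$

**Lemma D.3.** *If $f\in[\frac12,1]^{\mathcal S}$ and $P_af\le f+1/(2H)$ for all $a$, then $f\in\mathcal V$.*

*Proof.* Since $P_af\ge1/2$, we have $\gamma P_af=P_af-P_af/H\le f$. ∎

**Lemma D.4.** *Let $\mathcal C$ have pseudo-dimension at most $k$. Fix $N=50k$ states and thresholds $\theta$, and draw independent uniform signs $\sigma$ on these states. Then*

$$\mathbb E\min_{h\in\mathcal C}\#\{x:\operatorname{sign}(h(x)-\theta(x))\ne\sigma(x)\}\ge N/4 .$$

*Proof.* By Sauer's lemma, the class produces at most $(50e)^k$ sign patterns. By (F2), the expected largest inner product of a pattern with $\sigma$ is at most $\sqrt{2Nk\log(50e)}\le N/2$. This inner product equals $N$ minus twice the number of disagreements. ∎

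**Cited facts.**

**(F1)** *Gaussian Poincaré inequality.* An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

**(F2)** *Maximal inequality.* The expected maximum of $M$ centered subgaussian variables with variance proxy $s^2$ is at most $s\sqrt{2\log M}$.

**(F3)** (Haussler, 1995.) Let a binary class have VC dimension at most $k$, let $\nu$ be a distribution, and let $0<\epsilon\le1$. Some subset of size at most $e(k+1)(2e/\epsilon)^k$ approximates every member to within $\nu$-disagreement $\epsilon$.

**(F4)** (Shalev-Shwartz, 2012, Theorem 2.11.) Suppose $J$ convex losses are 1-Lipschitz in a norm, and a regularizer $\mathcal R$ is $\beta$-strongly convex in that norm. Then follow-the-regularized-leader has regret at most $\max\mathcal R-\min\mathcal R+J/\beta$. By the quantum Pinsker inequality, $\operatorname{tr}(X\log X)$ is 1-strongly convex in trace norm on density matrices.

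**(F5)** (Anthony and Bartlett, 1999, Theorem 12.8.) Let $0<\alpha\le1$, and let a class of $[0,1]$-valued functions on $n\ge2$ points have fat-shattering dimension at most $d$ at scale $\alpha/4$, where $1\le d\le n$. Then it has a supremum-norm $\alpha$-cover whose logarithmic size is $O(d\log^2(n/\alpha))$. For $\alpha>1$ a single function suffices.
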